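# Bayesian Linear Inverse Problems with Operator-Free Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a prior chosen without reference to the forward operator can give optimal recovery in a linear inverse problem. This is known to be possible under a two-sided link condition, which requires the operator to smooth all functions by the same order. We settle the question for operators whose order of smoothing ranges between $a$ and $b>a$, a class that includes separable blurs. For signals of smoothness $s$ in dimension $d$, the minimax rate over this class is $n^{-s/(2s+2b+d)}$, and we show that operator-dependent priors attain it adaptively. No operator-free prior does so. We determine the exact loss: the denominator of the exponent grows by $d(b-a)/(s+a)$ for adaptive priors, and by $(d-2s)_+(b-a)/(s+a)$ when $s$ is known. Our lower bounds place no restriction on the form of the prior and hold at a fixed operator and signal. We also prove that a Matérn prior whose scale is tuned by marginal likelihood, by a hyperprior, or by unbiased estimation of the prediction risk can have diverging error in two-dimensional deblurring.

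## 1 Introduction

We consider the recovery of a function $f_0$ from the indirect observation
$$Y=Tf_0+n^{-1/2}\xi, \tag{1}$$
where $T$ is a known linear operator and $\xi$ is Gaussian white noise. For instance, $f_0$ may be an image and $T$ the blur of a camera. A main attraction of the Bayesian approach is that the prior describes the signal and the likelihood describes the instrument, so one prior can serve many instruments. Gaussian process priors are used in this way, as are pretrained generative models (Bora et al., 2017; Chung et al., 2023). We call a prior *operator-free* if it is chosen without reference to $T$.

Existing theory supports this practice under the two-sided *link condition* $\|Tf\|\asymp\|f\|_{-b}$, where $\|\cdot\|_r$ is the Sobolev norm of order $r$. Under this condition, standard hierarchical priors attain the minimax rate, up to logarithms, without knowing the smoothness of $f_0$ (Gugushvili et al., 2020). In more than one dimension, however, smoothing often depends on direction, and one only has
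$$\|f\|_{-b}\lesssim\|Tf\|\lesssim\|f\|_{-a},\qquad a<b. \tag{2}$$
A blur of order $\eta$ in each of $d$ coordinates has $a=\eta$ and $b=d\eta$. To our knowledge, it has remained open whether Bayesian adaptation survives under (2).

The first difficulty is that the likelihood sees $f$ only through $Tf$. The usual analysis bounds the prediction error $\|T(f-f_0)\|$ and then applies a stability estimate. Under (2) this gives a rate slower than the minimax rate, and it does not reveal whether the proof or the posterior is responsible.

The second difficulty is that a negative answer cannot come from an information-theoretic bound, because a simple frequentist estimator is adaptive under (2). It has to use the form of Bayes' rule while covering all priors.

Our contributions are as follows.

1. *Sharp rates for operator-free priors.* Let $g=(b-a)/(s+a)$. Over the operators satisfying (2), the best posterior contraction rate for signals of smoothness $s$ is $n^{-\alpha}$, with $\alpha$ given below (Theorems 4.1–4.3). In the last column we require the exponent to approach $1/2$ for very smooth signals, as the minimax exponent does.

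| | $s$ known | $s$ unknown |
|---|---|---|
| Prior may depend on $T$ | $\dfrac{s}{2s+2b+d}$ | $\dfrac{s}{2s+2b+d}$ |
| Operator-free prior | $\dfrac{s}{2s+2b+d+g(d-2s)_+}$ | $\dfrac{s}{2s+2b+d+gd}$ |

2. *Necessity of the link condition.* If $a<b$, no operator-free prior attains the minimax rate over the class at two different smoothness levels, or at even one level $s<d/2$ (Corollary 4.1).

3. *Inconsistency of standard tuning rules.* For a separable blur and an explicit signal, we find the exact order of the error of a Matérn posterior mean tuned by marginal likelihood or by prediction risk. The error can grow polynomially with $n$, although a deterministic choice of the same hyperparameter is minimax optimal (Theorem 5.1).

### 1.1 Organization of the paper

Section 2 defines the model and Section 3 reviews earlier work. Section 4 states the upper and lower bounds. Section 5 treats the standard tuning rules. Complete proofs are in Appendices A–D.

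## 2 Setup

*Notations:* We write $\lesssim$ and $\asymp$ for inequality and equality up to constants, and $x_+=\max(x,0)$. Constants may depend on the parameters of the classes below. They never depend on $n$ or on the particular operator or signal within a class.

### 2.1 Besov balls

Let $\mathcal H$ be a real Hilbert space with orthonormal basis $(\varphi_k)$, and write $f_k=\langle f,\varphi_k\rangle$. Fix weights $\lambda_k\ge1$. Let $\Lambda\varphi_k=\lambda_k\varphi_k$ and $\|f\|_r=\|\Lambda^rf\|$. *Level* $j\ge0$ is the index set $I_j=\{k:2^j\le\lambda_k<2^{j+1}\}$.

**Assumption 2.1.** There is $d>0$ such that $|I_j|\asymp2^{jd}$ for all $j\ge0$.

Let $\Delta_j$ be the projection onto level $j$, let $P_J=\sum_{j\le J}\Delta_j$, and let $V_J$ be the range of $P_J$. For $s>0$ and $R\ge1$, define
$$B_s(R)=\{f:\ \|\Delta_jf\|\le R2^{-js}\text{ for all }j\ge0\}.$$

The main example is $L^2$ of the $d$-dimensional torus, with $k\in\mathbb Z^d$ and $\lambda_k=(1+|k|^2)^{1/2}$. Its basis is the tensor product of $\varphi_0=1$, $\varphi_l(x)=\sqrt2\sin lx$ and $\varphi_{-l}(x)=\sqrt2\cos lx$ for $l\ge1$. Then $B_s(R)$ is a ball of the Besov space $B^s_{2,\infty}$.

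### 2.2 Posterior contraction

The operator $T$ maps $\mathcal H$ boundedly into a separable Hilbert space. For a Borel prior $\Pi$ on $\mathcal H$, the posterior is $\Pi(df\mid Y)\propto e^{\ell(f)}\Pi(df)$. For any reference point $h$, up to a term that does not involve $f$,
$$\ell(f)=n\langle T(f_0-h),T(f-h)\rangle+\sqrt n\,\langle\xi,T(f-h)\rangle-\tfrac n2\|T(f-h)\|^2 . \tag{3}$$
We use a jointly measurable version of the Gaussian term. For a sequence of priors $(\Pi_n)$, set
$$\mathcal R_n(\varepsilon;T,f_0)=\mathbb E_{T,f_0}\,\Pi_n\big(\|f-f_0\|>\varepsilon\mid Y\big).$$
The posterior *contracts at rate* $\varepsilon_n$ at $(T,f_0)$ if $\mathcal R_n(C\varepsilon_n;T,f_0)\to0$ for some constant $C$. It contracts *uniformly* over a class if one $C$ gives uniform convergence.

An operator-free sequence may depend on $n$ and on the parameters of the operator class, but not on $T$. The likelihood always uses the true $T$.

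## 3 Related work

Contraction rates in model (1) were obtained for Gaussian priors by Knapik et al. (2011) and Agapiou et al. (2013). Adaptation was proved for priors built on the singular basis of $T$ by Ray (2013) and Knapik et al. (2016). Gugushvili et al. (2020) replaced knowledge of that basis by the two-sided link condition.

Another line of work combines a prediction rate with a stability estimate (Vollmer, 2013; Knapik and Salomond, 2018). It covers nonlinear problems (Giordano and Nickl, 2020), for which adaptive versions have recently been developed (arXiv:2612.42746). Our Theorem 4.2(ii) follows this scheme, with the prior-mass argument of Ghosal et al. (2000) and a block prior related to that of Gao and Zhou (2016). Theorem 4.3(ii) shows that the resulting rate cannot be improved.

### 3.1 Lower bounds for posteriors

Castillo (2008) gives lower bounds for a specified Gaussian prior. Hoffmann et al. (2015) limit how fast the tail mass of any adaptive posterior can decay, and they also construct posteriors with optimal adaptive rates.

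The closest precedent for our mechanism is the example of Robins and Ritov (1997), developed by Ritov et al. (2014), in which priors that ignore the design estimate a scalar parameter poorly. Hahn et al. (2018) call a related effect regularization-induced confounding. We use confounding of this kind to obtain sharp exponents for recovery of the whole function.

### 3.2 Tuning by prediction error

Rice (1986) and Wahba and Wang (1990) asked when a regularization parameter that is good for prediction is also good for the solution. Li and Werner (2020) give a positive answer for spectral filters under source conditions. Szabó et al. (2013) identify when marginal likelihood scaling is optimal in the direct problem.

For conditional moment equations, Ghassami et al. (2025) give upper bounds that display a possible loss from cross-validation. Shen et al. (2025) describe the operator by two separate Fourier exponents, pass from projected to $L^2$ error by a frequency cut-off, and attribute a gap in their rates to tuning for projected risk. Our Assumption 4.1 and the last step of Appendix B.2 are of the same kind. Theorem 5.1 shows that such tuning can destroy consistency.

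## 4 Theory

### 4.1 Smoothing effect of $T$

Fix $0\le a\le b$ and $L\ge1$.

**Assumption 4.1.** The operator belongs to the class $\mathcal T(a,b)$ defined by
$$\|f\|_{-b}\le\|Tf\|\le L\|f\|_{-a}\qquad\text{for all }f\in\mathcal H .$$

On the torus, the separable blur
$$T\varphi_k=t_k\varphi_k,\qquad t_k=\prod_{i=1}^d(1+k_i^2)^{-\eta/2}, \tag{4}$$
belongs to $\mathcal T(\eta,d\eta)$. For $\eta=2$ it is convolution with a product of Laplace densities. Blurring a single coordinate gives an operator in $\mathcal T(0,\eta)$.

With $g=(b-a)/(s+a)$, define
$$\alpha_0(s)=\frac{s}{2s+2b+d},\qquad \alpha_1(s)=\frac{s}{2s+2b+d+g(d-2s)_+},\qquad \alpha_2(s)=\frac{s}{2s+2b+d+gd}.$$
These coincide when $a=b$. The minimax rate over $B_s(R)$ for $T=\Lambda^{-b}$ is $n^{-\alpha_0(s)}$ (see Cavalier, 2008). No posterior contracts uniformly faster, because a posterior yields an estimator with the same rate (Ghosal et al., 2000, Theorem 2.5).

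### 4.2 Upper bounds

We first show that Bayes' rule itself loses nothing.

**Theorem 4.1 (Operator-dependent priors).** There are finitely supported priors $\Pi_{n,T}$ such that, for all $s>0$ and $R\ge1$, the posterior contracts at rate $n^{-\alpha_0(s)}$ uniformly over $\mathcal T(a,b)\times B_s(R)$.

These priors come from a fixed-point argument and are not explicit. Our operator-free priors are explicit. The adaptive one, which we call the *block prior*, is defined as follows. Draw $J\ge1$ with probability proportional to $\exp(-2^{Jd})$ and set $\Delta_jf=0$ for $j>J$. For $j\le J$, draw the blocks $\Delta_jf$ independently and uniformly from centred balls of radii
$$r_{J,j}=\frac{J+1}{j+1}\Big(2^{a+d/2}\,n^{-1/(2J)}\Big)^{j}. \tag{5}$$

**Theorem 4.2 (Operator-free priors).**

(i) For each $s\ne d/2$ there is an operator-free sequence of Gaussian priors whose posterior contracts at rate $n^{-\alpha_1(s)}$ uniformly over $\mathcal T(a,b)\times B_s(R)$, for every $R\ge1$.

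(ii) Under the block prior, the posterior contracts at rate $n^{-\alpha_2(s)}$ uniformly over $\mathcal T(a,b)\times B_s(R)$, for all $s>0$ and $R\ge1$.

**Remark 4.1.** At $s=d/2$, part (i) gives every exponent below $\alpha_1(d/2)$, since the balls are nested and $\alpha_1$ is continuous. We do not determine logarithmic factors at this point.

### 4.3 Lower bounds

**Theorem 4.3 (Lower bounds for all operator-free priors).** Let $a<b$ and $s>0$, and let $(\Pi_n)$ be any operator-free sequence of priors. In both parts, the constant $c>0$ does not depend on the priors, and the pair $(T,f_0)$ does not depend on $n$.

(i) There are $T\in\mathcal T(a,b)$ and $f_0\in B_s(1)$ with
$$\limsup_{n\to\infty}\mathcal R_n\big(cn^{-\alpha_1(s)};T,f_0\big)>0 .$$

(ii) Let $1<\varrho\le1+g$. Suppose that, at every operator in $\mathcal T(a,b)$ and every signal with finitely many nonzero coefficients, the posterior contracts at some rate $o(n^{-\varrho s/(2s+2b+\varrho d)})$. Then there are $T\in\mathcal T(a,b)$ and $f_0\in B_s(1)$ with
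$$\limsup_{n\to\infty}\mathcal R_n\big(cn^{-s/(2s+2b+\varrho d)};T,f_0\big)=1 .$$

Say that $(\Pi_n)$ *achieves exponent $\alpha$ at smoothness $s$* if its posterior contracts at rate $n^{-\alpha}$ at every pair in $\mathcal T(a,b)\times\bigcup_RB_s(R)$.

**Corollary 4.1.** Let $a<b$ and let $(\Pi_n)$ be operator-free.

(i) It cannot achieve the exponent $\alpha_0$ at any $s<d/2$, nor at two different smoothness levels.

(ii) If it achieves exponents $\alpha(s)$ with $\sup_s\alpha(s)=1/2$, then $\alpha(s)\le\alpha_2(s)$ for every $s$. The block prior gives equality for all $s$ simultaneously.

*Proof.* The first claim follows from Theorem 4.3(i), since $\alpha_1(s)<\alpha_0(s)$ for $s<d/2$.

A signal with finitely many nonzero coefficients lies in $\bigcup_RB_{s'}(R)$ for every $s'$. If $\alpha_0(s')$ is achieved at some $s'>s$, the hypothesis of Theorem 4.3(ii) therefore holds for $\varrho$ close to $1$. This excludes $\alpha_0(s)$.

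For part (ii), take $\varrho=1+g$. The exponent in the hypothesis is then $s/(2s+2a+d)<1/2$, and the exponent in the conclusion is $\alpha_2(s)$. Finally, $\alpha_2(s)\to1/2$ as $s\to\infty$. ∎

#### 4.3.1 Proof sketch

*Step 1.* We start from $\Lambda^{-b}$ and add one measurement. It is the difference between a low-frequency coefficient and the component of the signal along a random direction $v$ in a high level. The true signal has both components. An estimator that uses $v$ can separate them.

*Step 2.* The new posterior is a reweighting of the posterior at the zero signal, which is independent of $v$. A bounded vector chosen independently of $v$ is nearly orthogonal to it. So, unless it spreads widely over the high level, the posterior attributes the added measurement to the low-frequency coefficient and estimates that coefficient incorrectly. When $s<d/2$, the spread needed to avoid this is itself too large an error.

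*Step 3.* For adaptive priors we also measure the entire high level. The likelihood then penalizes wide spread, and the same bias appears at every $s$.

*Step 4.* We repeat the construction at increasing levels to obtain a single pair $(T,f_0)$.

**Remark 4.2 (Empirical Bayes).** The lower bounds extend to maximum marginal likelihood over any operator-free list of at most $\exp((\log n)^C)$ priors, if $(T,f_0)$ is allowed to depend on $n$. See the end of Appendix C.2.

## 5 On marginal likelihood and prediction-risk tuning

The operators in Theorem 4.3 are constructed for the proof. We now show that standard procedures already fail, more severely, for the blur (4). Throughout this section $d\ge2$, $\eta>0$ and $b=d\eta$.

Fix $m>d$. Under the periodic Matérn prior $\Pi_\tau$, the coefficients $f_k$ are independent $N(0,\tau^2\lambda_k^{-m})$. The posterior mean $\hat f_\tau$ is the Tikhonov estimator with penalty $\|f\|_{m/2}^2/(n\tau^2)$. Its coefficients are $w_kY_k/t_k$, where
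$$w_k=\frac{u}{u+\gamma_k},\qquad u=n\tau^2,\qquad\gamma_k=\lambda_k^m\,t_k^{-2}.$$
Two usual criteria to be minimized over $u\ge0$ are
$$F_1(u)=\sum_k\big[\log(1+u/\gamma_k)-w_k\,nY_k^2\big],\qquad F_2(u)=\sum_k\big[(w_k^2-2w_k)\,nY_k^2+2w_k\big].$$
The first is minus twice the log marginal likelihood. The second is the unbiased estimate of prediction risk, the white-noise counterpart of cross-validation.

**Theorem 5.1.** Let $0<s<m/2$ and $f_0=\sum_{j\ge1}j^{-s-1/2}\varphi_{(j,0,\dots,0)}$, which lies in $B_s(R)$ for some $R$. Set
$$p=\frac d{m+2d\eta},\qquad q=\frac{2s+2\eta}{m+2\eta},\qquad \varepsilon_n=n^{\frac{2\eta p-q}{2(p+q)}}.$$

(i) If $\hat\tau$ minimizes $F_1$ or $F_2$, then $\|\hat f_{\hat\tau}-f_0\|\asymp\varepsilon_n$ with probability tending to one.

(ii) For some $c>0$, the posterior mass of $\{\|f-f_0\|\le c\varepsilon_n\}$ tends to zero in probability. This holds under $\Pi_{\hat\tau}$, and under every hyperprior $\pi$ satisfying $\pi([\tau,2\tau])\gtrsim\min(\tau,1/\tau)^C$ for some $C$ and all $\tau>0$.

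(iii) For a deterministic choice of $\tau$, the posterior contracts at rate $n^{-\alpha_0(s)}$ uniformly over $B_s(R)$.

Moreover, $\varepsilon_n$ exceeds $n^{-\alpha_0(s)}$ by a positive power of $n$, and $\varepsilon_n\to\infty$ exactly when
$$s<\frac{(d-1)\eta m}{m+2d\eta}.$$

**Remark 5.1 (An image with one edge).** For $s=1/2$ the signal is a sawtooth in the first coordinate. Take $d=2$, Laplace blur ($\eta=2$) and a second-order Sobolev penalty ($m=4$). The deterministic choice has error at most of order $n^{-1/22}$. Both data-driven choices have error of order $n^{+1/38}$.

The two sides of (2) explain the effect. The signal lies on a frequency axis, where the blur is mild, so both criteria favour weak regularization. The prior is isotropic, so it also admits diagonal frequencies, where the blur is strong. Noise at these frequencies affects the prediction very little and dominates the reconstruction.

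## 6 Conclusion

For operators whose order of smoothing lies between $a$ and $b$, operator-free priors can adapt at the minimax rate if and only if $a=b$. We have determined the optimal exponents when $a<b$, for both known and unknown smoothness. Allowing the prior to depend on the operator removes the loss. Finding a computationally practical prior of that kind, and extending the lower bounds to nonlinear problems, remain open.

## References

- Agapiou, S., Larsson, S., and Stuart, A. M. (2013). Posterior contraction rates for the Bayesian approach to linear ill-posed inverse problems. *Stochastic Process. Appl.* 123.
- Bora, A., Jalal, A., Price, E., and Dimakis, A. G. (2017). Compressed sensing using generative models. *ICML*.
- Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2.
- Cavalier, L. (2008). Nonparametric statistical inverse problems. *Inverse Problems* 24.
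- Chung, H., Kim, J., McCann, M. T., Klasky, M. L., and Ye, J. C. (2023). Diffusion posterior sampling for general noisy inverse problems. *ICLR*.
- Gao, C. and Zhou, H. H. (2016). Rate exact Bayesian adaptation with modified block priors. *Ann. Statist.* 44.
- Ghassami, A., Robins, J. M., and Rotnitzky, A. (2025). Debiased ill-posed regression. arXiv:2505.20787.
- Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.
- Giordano, M. and Nickl, R. (2020). Consistency of Bayesian inference with Gaussian process priors in an elliptic inverse problem. *Inverse Problems* 36.
- Gugushvili, S., van der Vaart, A. W., and Yan, D. (2020). Bayesian linear inverse problems in regularity scales. *Ann. Inst. H. Poincaré Probab. Statist.* 56.
- Hahn, P. R., Carvalho, C. M., Puelz, D., and He, J. (2018). Regularization and confounding in linear regression for treatment effect estimation. *Bayesian Anal.* 13.
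- Hoffmann, M., Rousseau, J., and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.* 43.
- Knapik, B. and Salomond, J.-B. (2018). A general approach to posterior contraction in nonparametric inverse problems. *Bernoulli* 24.
- Knapik, B., Szabó, B., van der Vaart, A. W., and van Zanten, J. H. (2016). Bayes procedures for adaptive inference in inverse problems for the white noise model. *Probab. Theory Related Fields* 164.
- Knapik, B., van der Vaart, A. W., and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.* 39.
- Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.
- Li, H. and Werner, F. (2020). Empirical risk minimization as parameter choice rule for general linear regularization methods. *Ann. Inst. H. Poincaré Probab. Statist.* 56.
- Nash, J. (1951). Non-cooperative games. *Ann. of Math.* 54.
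- *On adaptive posterior contraction rates in Bayesian nonlinear statistical inverse problems.* arXiv:2612.42746.
- Ray, K. (2013). Bayesian inverse problems with non-conjugate priors. *Electron. J. Stat.* 7.
- Rice, J. (1986). Choice of smoothing parameter in deconvolution problems. *Contemp. Math.* 59.
- Ritov, Y., Bickel, P. J., Gamst, A. C., and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: Can it be CODA? *Statist. Sci.* 29.
- Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.
- Shen, Z., Chen, Z., Meunier, D., Steinwart, I., Gretton, A., and Li, Z. (2025). Nonparametric instrumental variable regression with observed covariates. arXiv:2511.19404.
- Szabó, B., van der Vaart, A. W., and van Zanten, J. H. (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. *Electron. J. Stat.* 7.
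- Vollmer, S. J. (2013). Posterior consistency for Bayesian inverse problems through stability and regression results. *Inverse Problems* 29.
- Wahba, G. and Wang, Y. (1990). When is the optimal regularization parameter insensitive to the choice of the loss function? *Comm. Statist. Theory Methods* 19.

## A Proof of Theorem 4.1

*Step One: an adaptive estimator.* Since $\|Tf\|\ge\|\Lambda^{-b}f\|$, there is a linear contraction $U$ with $UT=\Lambda^{-b}$. Put
$$\hat f_J=\Lambda^bP_JUY,\qquad D_J=\dim V_J,\qquad e_J=2^{(J+1)b+1}\sqrt{D_J/n}.$$
The vector $P_JU\xi$ is Gaussian with covariance at most the identity. Hence $\|\hat f_J-P_Jf_0\|\le e_J$ except with probability $e^{-D_J/2}$.

Let $J_-$ be the first $J$ with $D_J\ge(\log n)^3$. Let $J_+\lesssim\log n$ be the first $J\ge J_-$ with $e_J\ge n$. Let $\Theta$ be a finite $1/n$-net of $\{f\in V_n:\|f\|\le n\}$, contained in that set. For $\theta\in\Theta$, define
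$$i(\theta)=\min\{J\ge J_-:\|\theta-P_J\theta\|\le e_J\}\le J_+ .$$

Following Lepski (1990), let $\hat J$ be the first $J\in[J_-,J_+]$ such that $\|\hat f_J-\hat f_{J'}\|\le4e_{J'}$ for all $J'\in[J,J_+]$. Set $\hat f=\hat f_{\hat J}$. Suppose $f_0=\theta$ and all the noise bounds hold. Then $\|\hat f_J-\theta\|\le2e_J$ for $J\ge i(\theta)$, so $\hat J\le i(\theta)$. Therefore
$$\mathbb P_\theta\big(\|\hat f-\theta\|>6e_{i(\theta)}\big)\le\delta_n:=Ce^{-(\log n)^3/2}. \tag{6}$$

*Step Two: a bound on average.* For a prior $\pi$ on $\Theta$, define
$$G(\theta,\pi)=\mathbb E_\theta\,\pi\big(\|f-\theta\|>12e_{i(\theta)}\mid Y\big).$$
Let $W(\theta)=n^{i(\theta)}$ and $\omega_n=1/n+2\delta_n\max W$. Since $\max W\le e^{C(\log n)^2}$, we have $\omega_n\to0$.

Draw $\theta\sim\pi$, then $Y$, then $f$ from the posterior. The pairs $(\theta,Y)$ and $(f,Y)$ have the same law. If $\|f-\theta\|>12e_{i(\theta)}$, then at least one of the following holds:
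$$i(f)>i(\theta),\qquad\|\hat f-\theta\|>6e_{i(\theta)},\qquad\|\hat f-f\|>6e_{i(f)}.$$
On the first event $W(\theta)\le W(f)/n$. Each of the others has probability at most $\delta_n$, by (6). As $W\ge1$, every $\pi$ satisfies
$$\sum_\theta\pi(\theta)W(\theta)\big(G(\theta,\pi)-\omega_n\big)\le0. \tag{7}$$

*Step Three: a fixed point.* The likelihoods are positive, so $G(\theta,\cdot)$ is continuous on the simplex. Put $H_\theta(\pi)=(G(\theta,\pi)-\omega_n)_+$. As in Nash (1951), Brouwer's theorem gives a fixed point of
$$\pi\mapsto\frac{\pi+H(\pi)}{1+\sum_\theta H_\theta(\pi)}.$$
At this point $H=(\sum_\theta H_\theta)\pi$. If $H\ne0$, then $G(\theta,\pi)>\omega_n$ throughout the support of $\pi$, contradicting (7). Thus $G(\theta,\pi)\le\omega_n$ for all $\theta\in\Theta$. We take $\Pi_{n,T}=\pi$.

For large $n$, each $f_0\in B_s(R)$ is within $2/n$ of some $\theta\in\Theta$. This $\theta$ has $2^{i(\theta)}\lesssim n^{1/(2s+2b+d)}$, and hence $e_{i(\theta)}\lesssim n^{-\alpha_0(s)}$. The laws of $Y$ under $f_0$ and $\theta$ differ by at most $2L/\sqrt n$ in total variation. The theorem follows. ∎

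## B Proof of Theorem 4.2

We use the identity $(1+g)(s+a)=s+b$ throughout.

### B.1 Known smoothness

Choose $K=2^{j_0}$ with $K^{-s}\asymp n^{-\alpha_1(s)}$. Put
$$j_1=\lceil(1+g)j_0\rceil,\qquad B=nK^{-2s-2b}\asymp K^{d+g(d-2s)_+},\qquad\theta=\min\{2s,|d-2s|/2\}>0.$$
The prior is supported on $V_{j_1}$ and has independent centred Gaussian coefficients. Their variance is $1$ at levels $j\le j_0$ and
$$v_j=B^{-1}\,2^{-2js}\,2^{\theta\min(j-j_0,\;j_1-j)}\qquad\text{at levels }j_0<j\le j_1 .$$

Let $\Gamma$ be the prior covariance on $V_{j_1}$, let $P=P_{j_1}$, and let $A=nPT^*TP$. The posterior covariance satisfies
$$\Sigma=(A+\Gamma^{-1})^{-1}\preceq(n\Lambda^{-2b}+\Gamma^{-1})^{-1}.$$
The matrix on the right is diagonal. Its entries are $\lesssim K^{2b}/n=K^{-2s}/B$ at levels $j\le j_0$, and at most $v_j$ at the other levels. The choice of $\theta$ gives
$$\|\Sigma\|\lesssim\frac{K^{-2s}}B,\qquad \operatorname{tr}\Sigma\lesssim\frac{\max\{2^{j_0(d-2s)},2^{j_1(d-2s)}\}}B\lesssim K^{-2s}. \tag{8}$$

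Draw $Y$, and then draw $f$ from the posterior. The vector $f-Pf_0$ is Gaussian, with covariance $\Sigma+\Sigma A\Sigma\preceq2\Sigma$ and mean
$$-\Sigma\Gamma^{-1}Pf_0+n\Sigma PT^*T(I-P)f_0 .$$
Both $\Sigma\Gamma^{-1}\Sigma$ and $\Sigma A\Sigma$ are bounded by $\Sigma$. The squared norm of the mean is therefore at most
$$2\|\Sigma\|\Big(\|\Gamma^{-1/2}Pf_0\|^2+n\|T(I-P)f_0\|^2\Big).$$
The first term in parentheses is $\lesssim1+B\sum_{j_0<j\le j_1}2^{-\theta\min(j-j_0,j_1-j)}\lesssim B$. The second is $\lesssim n2^{-2j_1(s+a)}\lesssim B$. By (8), the mean has norm $\lesssim K^{-s}$. The same bound holds for $(I-P)f_0$.

Gaussian concentration and (8) now give $\mathcal R_n(CK^{-s};T,f_0)\le e^{-cB}$, which tends to zero uniformly. ∎

### B.2 Unknown smoothness

Define the real number $J_0$ by $2^{J_0(2s+2a+d)}=n$. Put $\delta=2^{-J_0(s+a)}$, $N=n\delta^2=2^{J_0d}$ and $\mu=s+a+d/2$. Then (5) reads
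$$r_{J,j}=2^{-js}\,\frac{J+1}{j+1}\,2^{\mu j(J-J_0)/J}. \tag{9}$$
These radii increase with $J$.

*Step One: prior mass.* Let $J_1=\lceil J_0\rceil+m_1$, where the integer $m_1$ satisfies $2^{\mu m_1/(4R)}\ge2R$. For large $n$ and $j\le J_1$,
$$2R\,2^{-js}\le r_{J_1,j}\lesssim(J_1-j+1)\,2^{-js}.$$
The lower bound holds because either $(J_1+1)/(j+1)\ge2R$ or $j\ge J_1/(4R)$.

Let $u_j=2^{-J_1(s+a)+ja-(J_1-j)}$, which is at most $2^{-js}$. Let $\mathcal U$ be the event that $J=J_1$ and $\|\Delta_j(f-f_0)\|\le u_j$ for all $j\le J_1$. Each of these small balls lies inside the corresponding prior ball, and $\log(r_{J_1,j}/u_j)\lesssim J_1-j+1$. Hence
$$-\log\Pi_n(\mathcal U)\lesssim2^{J_1d}+\sum_{j\le J_1}2^{jd}(J_1-j+1)\lesssim N .$$

On $\mathcal U$ we have $\|T(f-f_0)\|\le L\|f-f_0\|_{-a}\lesssim\delta$. Take $h=f_0$ in (3). The average of $\ell$ over $\Pi_n(\cdot\mid\mathcal U)$ is Gaussian, with mean at least $-CN$ and variance at most $CN$. By Jensen's inequality, with probability $1-o(1)$,
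$$\int e^{\ell}\,d\Pi_n\ge e^{-C_1N}. \tag{10}$$

*Step Two: prediction error.* Choose a constant $m_2$ such that $J_2=\lceil J_0\rceil+m_2$ satisfies $\Pi_n(J>J_2)\le e^{-(C_1+2)N}$. Since $\mathbb Ee^{\ell(f)}=1$, Markov's inequality and (10) show that the posterior mass of $\{J>J_2\}$ tends to zero in probability.

The space $T(V_{J_2}+\mathbb Rf_0)$ has dimension $\lesssim N$. With probability $1-o(1)$, the projection of $\xi$ onto it has norm at most $C\sqrt N$. On that event, every $f\in V_{J_2}$ satisfies
$$\ell(f)\le C\sqrt{nN}\,\|T(f-f_0)\|-\tfrac n2\|T(f-f_0)\|^2 .$$
For a large constant $C_2$, this is at most $-(C_1+1)N$ whenever $\|T(f-f_0)\|>C_2\delta$. By (10), the posterior concentrates on
$$\{J\le J_2,\ \|T(f-f_0)\|\le C_2\delta\}.$$

*Step Three: stability.* Let $j_0=\lfloor J_0/(1+g)\rfloor$. On the last event, (9) gives $\|\Delta_jf\|\lesssim2^{-js}$ for all $j>j_0$. Consequently,
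$$\|f-f_0\|\le2^{(j_0+1)b}\|f-f_0\|_{-b}+C2^{-j_0s}\lesssim2^{j_0b}\delta+2^{-j_0s}\asymp n^{-\alpha_2(s)} .$$
All bounds are uniform in $(T,f_0)$. ∎

## C Proof of Theorem 4.3

### C.1 A finite-dimensional lemma

Let $N\ge1$, $\beta\ge1$ and $\vartheta\in\{0,1\}$. Let $M$ be a fixed $N\times N$ matrix with $\|M\|\le8$. Let $v$ be uniform on the unit sphere of $\mathbb R^N$, let $\zeta_0\sim N(0,1)$ and $\zeta\sim N(0,I_N)$, and take all three independent. For $(x,z)\in\mathbb R\times\mathbb R^N$, put $y=x-\langle v,z\rangle$ and
$$\psi(x,z)=-\beta x+\beta\langle v,Mz\rangle+\zeta_0y-\tfrac12y^2+\vartheta\big(\langle\zeta,z\rangle-\tfrac12\|z\|^2\big). \tag{11}$$
Define two sets as follows.

- If $\vartheta=0$, let $S_0=\{|x|\le\beta/100,\ \|z\|^2\le N/128\}$ and $S=\{x\ge\beta/2,\ \|z\|^2\le N/128\}$.
- If $\vartheta=1$, let $S_0=\{|x|\le\beta/100,\ \|z\|\le\beta/100\}$ and $S=\{x\ge\beta/2\}$. In this case assume $\beta^2\le2^{-14}N$.

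**Lemma C.1.** Let $Q$ be a probability measure with $Q(S_0)\ge e^{-\beta^2/32}$. With probability at least $1-C/\beta$, where $C$ is universal,
$$\int_Se^\psi\,dQ\le e^{-\beta^2/16}\int e^\psi\,dQ .$$

*Proof.* We first bound the integral over $S$. Comparing even moments with those of a Gaussian gives $\mathbb Ee^{\langle v,w\rangle}\le e^{\|w\|^2/(2N)}$ for every $w$. Also, $e^{\zeta_0y-y^2/2}$ has conditional mean one given $v$. For $x\ge\beta/2$, it follows that
$$\mathbb E\exp\big(-\beta x+\beta\langle v,Mz\rangle+\zeta_0y-\tfrac12y^2\big)\le\exp\Big(-\frac{\beta^2}2+\frac{32\beta^2\|z\|^2}N\Big). \tag{12}$$

Put $\nu=128\vartheta\beta^2/N\le1$ and $X=\nu(\|\zeta\|^2-N)/2$. We claim that
$$\mathbb Ee^{\psi(x,z)-X}\le e^{-\beta^2/4}\qquad\text{for all }(x,z)\in S. \tag{13}$$
For $\vartheta=0$ this follows directly from (12). For $\vartheta=1$, Gaussian integration gives
$$\mathbb Ee^{\langle\zeta,z\rangle-\|z\|^2/2-X}=\exp\Big(\frac N2\big(\nu-\log(1+\nu)\big)-\frac{\nu\|z\|^2}{2(1+\nu)}\Big)\le\exp\Big(\frac{\nu^2N}4-\frac{\nu\|z\|^2}4\Big).$$
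Here $\nu/4=32\beta^2/N$ and $\nu^2N/4\le\beta^2/4$. Multiplying by (12) proves (13).

By (13) and Markov's inequality, $\int_Se^{\psi-X}dQ\le e^{-3\beta^2/16}$ except with probability $e^{-\beta^2/16}$. If $\vartheta=0$ then $X=0$. If $\vartheta=1$, Chebyshev's inequality gives $X\le\beta^2/16$ except with probability $C/N\le C/\beta$. Outside these exceptional events,
$$\int_Se^\psi\,dQ\le e^{-\beta^2/8}.$$

Next we bound the full integral from below. On $S_0$, the inequality $y^2/2\le x^2+\langle v,z\rangle^2$ gives $\psi\ge-\beta^2/50-Z$, where
$$Z=\beta|\langle v,Mz\rangle|+|\zeta_0y|+\langle v,z\rangle^2+\vartheta|\langle\zeta,z\rangle| .$$
In both cases $\|z\|^2\le N$ on $S_0$, so
$$\mathbb EZ\le8\beta+(\beta/100+1)+1+\beta/100\le11\beta .$$
Thus the average of $Z$ over $Q(\cdot\mid S_0)$ is at most $\beta^2/100$, except with probability $1100/\beta$. Jensen's inequality then gives
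$$\int e^\psi\,dQ\ge Q(S_0)\,e^{-3\beta^2/100}\ge e^{-\beta^2/16}.$$
The two bounds prove the lemma. ∎

### C.2 The construction at one sample size

Call $(T,h)\in\mathcal T(a,b)\times B_s(1)$ a *finite pair* if, for some $J$, we have $h\in V_J$ and $Tf=(\Lambda^{-b}f,FP_Jf)$ for a linear map $F$. The pair $(\Lambda^{-b},0)$ is finite. Fix a finite pair.

*Step One: choice of levels.* We choose $K_0=2^{j_0}$ and $K_1=2^{j_1}$ as functions of $n$. Let $c_1=(6\cdot2^a)^{-1/(s+a)}$, and let $C_0$ be a large constant.

- For part (i), set $\vartheta=0$ and let $K_0$ be the first power of two above $C_0n^{\alpha_1(s)/s}$. If $s<d/2$, let $K_1$ be the largest power of two not exceeding $c_1K_0^{1+g}$. If $s\ge d/2$, let $K_1=2K_0$.
- For part (ii), set $\vartheta=1$ and let $K_0$ be the first power of two above $C_0n^{1/(2s+2b+\varrho d)}$. Let $K_1$ be the largest power of two not exceeding $c_1K_0^{\varrho}$.

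For large $n$, we have $J<j_0<j_1$ and $K_1\le c_1K_0^{1+g}$. Pick $k_0\in I_{j_0}$ and put
$$N=|I_{j_1}|,\qquad\beta=\sqrt n\,\lambda_{k_0}^{-b}K_0^{-s},\qquad\kappa=3\lambda_{k_0}^{-b}(K_1/K_0)^s,\qquad\varepsilon_n=K_0^{-s}/100 .$$
Then $\beta^2\asymp nK_0^{-2s-2b}$ grows as a positive power of $n$. The radius $\varepsilon_n$ has the order asserted in the theorem.

For $C_0$ large enough,
$$16\beta^2(K_1/K_0)^{2s}\le N/128\ \text{ in part (i)},\qquad\beta^2\le2^{-14}N\ \text{ in part (ii)}. \tag{14}$$
The first inequality follows from $n\le cK_0^{4s+2b}K_1^{d-2s}$, whose right side has order $K_0^{2s+2b+d+g(d-2s)_+}$. The second follows from $n\le cK_0^{2s+2b}K_1^d$, whose right side has order $K_0^{2s+2b+\varrho d}$.

*Step Two: the new operator and signal.* For a unit vector $v$ in level $j_1$, define
$$f_v=K_0^{-s}\varphi_{k_0}+K_1^{-s}v,\qquad T_vf=\Big(Tf,\ \ \lambda_{k_0}^{-b}f_{k_0}-\kappa\langle v,f\rangle,\ \ \vartheta\kappa\Delta_{j_1}f\Big).$$
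Clearly $h+f_v\in B_s(1)$ and $\|T_vf\|\ge\|f\|_{-b}$.

The form $\|T_vf\|^2$ has no cross terms between the coordinates $\{k_0\}\cup I_{j_1}$ and the others. On the others it is unchanged. Since $\lambda_k^{-b}\le\kappa$ for $k\in I_{j_1}$, on $\{k_0\}\cup I_{j_1}$ it is at most
$$3\lambda_{k_0}^{-2b}f_{k_0}^2+4\kappa^2\|\Delta_{j_1}f\|^2 .$$
We have $3\lambda_{k_0}^{-2b}\le\lambda_{k_0}^{-2a}$ for large $n$, because $a<b$. We have $2\kappa\le(2K_1)^{-a}$ by the choice of $c_1$. Hence $T_v\in\mathcal T(a,b)$, and $(T_v,h+f_v)$ is again a finite pair.

*Step Three: the likelihood.* Introduce the coordinates
$$x=\sqrt n\,\lambda_{k_0}^{-b}f_{k_0}=\beta K_0^sf_{k_0},\qquad z=\sqrt n\,\kappa\Delta_{j_1}f=3\beta K_1^s\Delta_{j_1}f .$$
They equal $(0,0)$ at $h$ and $(\beta,3\beta v)$ at $h+f_v$. Write the noise in the three components of $T_v$ as $(\xi,\zeta_0,\zeta)$. Let $E=\kappa^{-2}\Lambda^{-2b}$ on level $j_1$, so that $\|E\|\le1$.

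Under $(T_v,h+f_v)$, the first term of (3) equals
$$\big(\beta x+3\beta\langle v,Ez\rangle\big)-2\beta\big(x-\langle v,z\rangle\big)+3\vartheta\beta\langle v,z\rangle ,$$
with one summand from each component of $T_v$. Therefore
$$\ell(f)=\Big[\sqrt n\,\langle\xi,T(f-h)\rangle-\tfrac n2\|T(f-h)\|^2\Big]+\psi(x,z), \tag{15}$$
where $\psi$ is (11) with $M=(2+3\vartheta)I+3E$ and $\|M\|\le8$.

The bracket in (15) is the log-likelihood under the original pair $(T,h)$. Let $Q$ be the posterior that it defines. Then the new posterior is $Q$ reweighted by $e^\psi$. If $v$ is drawn uniformly, $Q$ is independent of $(v,\zeta_0,\zeta)$.

*Step Four: applying the lemma.* Regard the sets of Lemma C.1 as subsets $S_{0,n}$ and $S_n$ of $\mathcal H$. Put $\delta_n=\varepsilon_n$ in part (i) and $\delta_n=K_1^{-s}/300$ in part (ii).

**Proposition C.1.** Suppose that the finite pair $(T,h)$ satisfies
$$\mathcal R_n(\delta_n;T,h)\to0. \tag{16}$$
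Then there are unit vectors $v_n$ such that $\mathbb E_{T_{v_n},\,h+f_{v_n}}\Pi_n(S_n\mid Y)\to0$. Moreover, $S_n$ contains the ball of radius $\varepsilon_n$ around every signal that agrees with $f_{v_n}$ on $\{k_0\}\cup I_{j_1}$.

*Proof.* Suppose $\|f-h\|\le\delta_n$. Then $|x|\le\beta/100$. Also $\|z\|\le4\beta(K_1/K_0)^s$ in part (i), and $\|z\|\le\beta/100$ in part (ii). By (14), $f\in S_{0,n}$.

Hence (16) gives $Q(S_{0,n})\ge1/2$ with probability tending to one. Apply Lemma C.1 conditionally on $Q$. The expected posterior mass of $S_n$, averaged over $v$, tends to zero. Choose $v_n$ at which it is no larger than this average.

For the last claim, every point of such a ball has $x\ge0.99\beta$ and
$$\|z\|\le3\beta K_1^s(K_1^{-s}+\varepsilon_n)\le4\beta(K_1/K_0)^s .$$
It lies in $S_n$ by (14). ∎

To justify Remark 4.2, consider a list of $H_n$ priors. The posterior of the member with the largest marginal likelihood is, on every set, at most $H_n$ times the posterior of their uniform mixture. If (16) holds for the selected posterior, then the mixture has $Q(S_{0,n})\ge1/(2H_n)\ge e^{-\beta^2/32}$ with probability tending to one. By Lemma C.1, with probability tending to one the selected posterior gives $S_n$ mass at most $H_ne^{-\beta^2/16}\to0$.

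### C.3 A fixed operator and signal

**Lemma C.2.** Fix $n$, a prior $\Pi$, a Borel set $S$ and a finite pair $(T,h)$. Consider pairs $(T',f')\in\mathcal T(a,b)\times B_s(1)$ such that $P_Jf'=h$ and $T'f=(Tf,F'f)$ with $F'P_J=0$. Uniformly over these pairs, as $J\to\infty$,
$$\mathbb E_{T',f'}\Pi(S\mid Y)\to\mathbb E_{T,h}\Pi(S\mid Y).$$

*Proof.* Replacing $f'$ by $h$ changes the law of the data by at most $L\sqrt n\|f'-h\|\lesssim\sqrt n\,2^{-Js}$ in total variation.

Under $(T',h)$, the posterior is the posterior $Q$ under $(T,h)$ reweighted by
$$G(f)=\exp\big(\sqrt n\,\langle\xi',F'f\rangle-\tfrac n2\|F'f\|^2\big),$$
where the noise $\xi'$ is independent of $Q$. Reweighting changes the mass of $S$ by at most $2\int|G-1|\,dQ$. The $L^1$ distance between two Gaussian shifts gives
$$\mathbb E|G(f)-1|\le\min\{2,\sqrt n\,\|F'f\|\}\le\min\{2,L\sqrt n\,\|(I-P_J)f\|\}.$$
The last bound does not involve $F'$ and tends to zero for each $f$. Dominated convergence under the measure $\mathbb EQ$ completes the proof. ∎

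*Proof of Theorem 4.3.* In part (i), if some finite pair violates (16), that pair proves the claim. In part (ii), the hypothesis implies (16), because $\delta_n\asymp n^{-\varrho s/(2s+2b+\varrho d)}$. We may therefore assume (16) for every finite pair.

Start from $(T_0,h_0)=(\Lambda^{-b},0)$ and $J_0=0$. Given $(T_{i-1},h_{i-1})$ and $J_{i-1}$, apply Proposition C.1. Take a sample size $n_i\ge i$ so large that $j_0>J_{i-1}$ and the new finite pair $(T_i,h_i)$ satisfies
$$\mathbb E_{T_i,h_i}\Pi_{n_i}(S_{n_i}\mid Y)\le1/i .$$
Then choose $J_i$ above all levels used so far, and so large that the difference in Lemma C.2, for $n_i$, $\Pi_{n_i}$, $S_{n_i}$ and $(T_i,h_i)$, is at most $1/i$.

Let $f_0=\lim_ih_i$. Let $T$ consist of $\Lambda^{-b}$ together with all the added measurements. Different stages use disjoint levels, so $f_0\in B_s(1)$ and $T\in\mathcal T(a,b)$. By the choice of $J_i$,
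$$\mathbb E_{T,f_0}\Pi_{n_i}(S_{n_i}\mid Y)\le2/i .$$
By Proposition C.1, $S_{n_i}$ contains the ball of radius $\varepsilon_{n_i}$ around $f_0$. Hence $\mathcal R_{n_i}(\varepsilon_{n_i};T,f_0)\to1$. ∎

## D Proof of Theorem 5.1

Write $\sqrt nY_k=\mu_k+\xi_k$, where $\mu_k=\sqrt n\,t_kf_{0,k}$. For $r\in\{1,2\}$, put $h_k=(1-w_k)^r$. Up to a term that does not depend on $u$, we have $F_r=\bar F_r+S_r$, where
$$\bar F_1=\sum_k\big[\log(1+u/\gamma_k)-w_k\big]+\sum_kh_k\mu_k^2,\qquad\bar F_2=\sum_kw_k^2+\sum_kh_k\mu_k^2,$$
$$S_r=-\sum_k(1-h_k)(\xi_k^2-1)+2\sum_kh_k\mu_k\xi_k .$$

*Step One: the deterministic parts.* We claim that
$$\bar F_r(u)\asymp Z(u):=u^p+n(1+u)^{-q},\qquad u\ge0. \tag{17}$$

Let $\mathcal N(u)=\#\{k:\gamma_k\le u\}$. Since $\gamma_k\le\lambda_k^{m+2b}$, we have $\mathcal N(u)\gtrsim u^p$ for $u\ge1$. Conversely, the unit cubes centred at the counted points lie in
$$\Big\{x\in\mathbb R^d:\ |x|^m\prod_i|x_i|^{2\eta}\le Cu\Big\}.$$
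In polar coordinates, the volume of this set is a constant times $u^p\int_{S^{d-1}}\prod_i|\omega_i|^{-2\eta p}\,d\omega$. The integral is finite because $2\eta p<1$. Thus $\mathcal N(u)\lesssim u^p$. As $p<1$,
$$\sum_kw_k\le\sum_k\log(1+u/\gamma_k)=\int_0^\infty\frac{u\,\mathcal N(y)}{y(y+u)}\,dy\lesssim u^p .$$
The summands of the first sum in $\bar F_r$ are nonnegative, and they are bounded below by a positive constant when $\gamma_k\le u$. That sum is therefore $\asymp u^p$ for $u\ge1$, and bounded for $u\le1$.

At $k=(j,0,\dots,0)$ with $j\ge1$, we have $\mu_k^2\asymp nj^{-2s-2\eta-1}$ and $1-w_k\asymp\min(1,j^{m+2\eta}/u)$. All other $\mu_k$ vanish. Since $s<m/2$, the second sum in $\bar F_r$ is $\asymp n(1+u)^{-q}$. This proves (17).

*Step Two: the random parts.* We have $1-h_k\le2w_k$ and $u\,\partial_uh_k=-rw_kh_k$. Hence
$$\mathbb ES_r(u)^2+\mathbb E\big(uS_r'(u)\big)^2\lesssim\sum_kw_k^2+\sum_k(1-w_k)^2\mu_k^2\lesssim Z(u).$$
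The fundamental theorem of calculus gives $\mathbb E\sup_{[2^l,2^{l+1}]}S_r^2\lesssim Z(2^l)$ for $l\ge0$. On $[0,1]$, the bound $|\partial_uw_k|\le1/\gamma_k$ gives $\mathbb E\sup S_r^2\lesssim n$. Consequently,
$$\mathbb E\sup_{u\ge0}\frac{S_r(u)^2}{Z(u)^2}\lesssim\frac1n+\sum_{l\ge0}\frac1{Z(2^l)}\to0$$
by dominated convergence. So, with probability tending to one, $\bar F_r+S_r\asymp Z$ for all $u$ simultaneously.

*Step Three: the selected scale.* Let $u_n=n^{1/(p+q)}$, which balances the two terms of $Z$. On the event just described there is a constant $C$ such that, for large $n$,
$$F_r(u)\ge\max_{[u_n,4u_n]}F_r+u_n^p\qquad\text{for all }u\notin\mathcal I_n:=[u_n/C,\,Cu_n].$$
Every minimizer therefore lies in $\mathcal I_n$.

Under a hyperprior, the posterior of $u$ is the prior reweighted by $e^{-F_1(u)/2}$. The prior mass of $[u_n,4u_n]$ is at least a fixed negative power of $n$. Hence the posterior mass of $\mathcal I_n$ tends to one in probability.

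*Step Four: the error.* Given $u\ge1$, the posterior has independent Gaussian coefficients with variances
$$\sigma_k^2=\frac{w_k}{nt_k^2}\le\frac1n\min\{\lambda_k^{2b},\,u\lambda_k^{-m}\}.$$
With $K=u^{1/(m+2b)}$, and using $m>d$,
$$\sum_k\sigma_k^2\lesssim\frac{K^{d+2b}}n,\qquad\max_k\sigma_k^2\le\frac{K^{2b}}n. \tag{18}$$
Let $K_n=u_n^{1/(m+2b)}$. Then $K_n^{d+2b}/n=u_n^{2\eta p-q}=\varepsilon_n^2$.

For the lower bounds, consider the $\asymp K_n^d$ indices in $[K_n,2K_n]^d$. At these indices $f_{0,k}=0$, $t_k\asymp K_n^{-b}$, and $w_k\asymp1$ uniformly over $u\in\mathcal I_n$. Hence, with probability tending to one, for all $u\in\mathcal I_n$,
$$\|\hat f_\tau-f_0\|^2\gtrsim\frac{K_n^{2b}}n\sum_{k\in[K_n,2K_n]^d}\xi_k^2\gtrsim\varepsilon_n^2 .$$
At the same indices $\sigma_k^2\asymp K_n^{2b}/n$. By Anderson's inequality and the law of large numbers, the posterior mass of any ball of radius $c\varepsilon_n$ tends to zero for small $c$, uniformly over $u\in\mathcal I_n$. This proves (ii) and the lower bound in (i).

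For the upper bound in (i), note that $w_k$ increases with $u$. The noise in $\hat f_\tau$ over $\mathcal I_n$ is thus largest at $Cu_n$. There its coordinate variances are at most $\sigma_k^2$, so by (18) and Gaussian concentration its norm is $\lesssim\varepsilon_n$ with probability tending to one. The squared bias is $\lesssim u_n^{-2s/(m+2\eta)}$. This is at most $\varepsilon_n^2$ because $p\ge1/(m+2\eta)$.

For (iii), choose $u$ so that $K=n^{1/(2s+2b+d)}$. Then $1-w_k\le\min\{1,(\lambda_k/K)^{m+2b}\}$, so the bias is $\lesssim K^{-s}$ on $B_s(R)$. By (18) and Gaussian concentration, the noise and the posterior spread are also $\lesssim K^{-s}$.

Finally, $K_n=n^{1/(d+q(m+2b))}$. The inequality $q(m+2b)<2s+2b$ is equivalent to $s<m/2$. So $K_n$ exceeds $n^{1/(2s+2b+d)}$ by a positive power of $n$, and $\varepsilon_n$ exceeds $n^{-\alpha_0(s)}$ likewise. We have $\varepsilon_n\to\infty$ exactly when $q<2\eta p$, which rearranges to $s<(d-1)\eta m/(m+2d\eta)$. ∎
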